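# Quantitative Judgment Aggregation with ℓ_p-Loss: A Tight Integrality-Gap Exponent with a Threshold at p = 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative judgment aggregation fits one score per contestant to observed pairwise margins. With ℓ_p-loss and 0 < p < 1, the problem is known to be NP-hard to approximate within 1 + c/n², where n is the number of contestants. We ask how far this bound can be raised. We introduce a semidefinite relaxation and show that, for each fixed p, its worst-case integrality gap is

$$(\log n)^{\min\{1/2,\;1-p\}}$$

up to a factor O((log log n)³). The lower bound is a single infinite family of instances with margins in {0,1}, which works for all p at once. It survives the addition of local constraints on every set of polylogarithmically many contestants. The upper bound is a randomized polynomial-time rounding algorithm, so no NP-hardness factor of larger order is possible unless NP ⊆ BPP.

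## 1 Introduction

A contest tells us who won, and also by how much. In *quantitative judgment aggregation* (QJA), we summarize many such margins by giving each contestant a score, so that differences of scores match the margins as well as possible. The model comes from social choice [9]. Zhang, Cheng and Conitzer [19] applied it to races and proposed charging |r|^p for an error of size r. Small exponents suit data with outliers, because they favor explanations with a few large errors.

For p ≥ 1 the problem is convex. For 0 < p < 1, it is NP-hard to approximate within 1 + c/n² [19], and the later version of that work [18] gives the same factor. We know of no published approximation algorithm for this range.

In this paper, we bound how far that hardness result can be improved, and we construct an example showing that our bound is the limit of the method. Write

$$\gamma=\gamma(p)=\min\{1/2,\;1-p\}.$$

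For fixed p, we round a semidefinite relaxation with loss O((log n)^γ) (Theorem 1). We then construct instances on which the relaxation is off by Ω((log n)^γ/(log log n)³) (Theorem 2). The corresponding linear relaxation has gap Θ((log n)^{1−p}) (Proposition 2). Thus the semidefinite constraints improve the exponent exactly when p < 1/2.

The lower bounds are unconditional statements about these relaxations. They do not rule out better algorithms of other kinds.

### 1.1 Motivating Examples

**Example 1.** Place n contestants on a cycle, and let each beat the next by one unit. Equal scores are optimal for both ℓ_1-loss and ℓ_2-loss, and their ℓ_p-loss is n. Blaming a single race costs only n^p. An algorithm for p < 1 must therefore gather many small errors into a few large ones.

**Example 2.** Take a cubic graph of girth Ω(log n), with random margins in {0,1}. With high probability, every score vector has loss Ω(n). On any one cycle, however, the errors can be gathered as in Example 1. A relaxation that examines one cycle at a time underestimates the loss by a factor of order (log n)^{1−p} (Proposition 2).

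### 1.2 Additional Related Work

**Cut problems.** Our √log n bound uses the chaining method of Arora, Rao and Vazirani [3]. We adapt to complex phases the variance-based proof in the notes of Barak and Steurer [5]. We remove a constant fraction of the volume in each round, as in the Min UnCut algorithm of [1]. Our (log n)^{1−p} bound uses low-diameter partitions [6, 7], as does the O(log n)-approximation for unique games in [12].

**Angular synchronization.** Fitting scores modulo a fixed period is the frustration problem for phases. We use the threshold rounding from the Cheeger inequalities for that problem [4, 14].

**Integrality gaps.** Our construction borrows the discretization of a geometric graph from Feige and Schechtman [11] and the use of sparse high-girth graphs from [8]. It also uses a variant of the Gaussian rotation argument of Kindler and O'Donnell [13]. The square root behind the threshold at 1/2 parallels the relation between vertical and horizontal perimeter in the Heisenberg group [16].

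**Triangle inequalities.** Our relaxation has path inequalities in the spirit of [2], imposed along walks in the graph of judgments. These are weaker than triangle inequalities on all triples of vectors; see [15] for the distinction between weak and strong triangle inequalities. For Uniform Sparsest Cut, a recent preprint [17] reports a gap close to √log n with all triangle inequalities. We do not use that result, and we do not prove its analogue for QJA.

## 2 A Relaxation of Quantitative Judgment Aggregation with ℓ_p-Loss

**Definition 1 (ℓ_p QJA [19]).** An instance consists of a set V of n contestants and a list of judgments e = (a, b, y_e) with weights w_e > 0. The residual of e under $x\in\mathbb R^V$ is $r_e(x)=x_a-x_b-y_e$. The goal is to minimize $\sum_e w_e|r_e(x)|^p$. We call the minimum OPT.

Throughout, 0 < p < 1 and n ≥ 3, and the input is rational. By scaling, we assume that the margins are integers, not all zero. Let $Y=\sum_e|y_e|$.

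**Lemma 1.** *Some optimal x is integral and has |r_e(x)| ≤ Y for all e.*

All proofs are in Appendix A.

We view the judgments as the edges of a multigraph. For a walk P, let y(P) be the sum of its margins, where (a, b, y_e) contributes y_e when traversed from a to b and −y_e when traversed backwards. Put $\omega_s(P)=e^{2\pi i\,y(P)/s}$. Let T = {1, 2, 4, …, Q}, where Q is the least power of two that is at least 4Y.

The relaxation has a variable $\mu_{e,t}\ge0$ for each judgment e and each t ∈ T. It stands for the event t ≤ |r_e| < 2t. For real s > 0, define the lengths

$$\ell_s(e)=\sum_{t\in T}\mu_{e,t}\min\{1,t/s\},$$

and let ℓ_s(P) be their sum along P.

**Definition 2 (Multiscale relaxation).** SDP is the minimum of

$$\mathrm{val}(\mu)=\sum_e w_e\sum_{t\in T}t^p\mu_{e,t}$$

over μ ≥ 0 and complex unit vectors $z^s_a$ (a ∈ V, s ∈ T), subject to

$$\|z^s_a-\omega_s(P)z^s_b\|^2\le 32\,\ell_s(P)\tag{1}$$

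for every s ∈ T and every walk P from a to b.

The vector $z_a^s$ stands for $e^{2\pi i x_a/s}$. Changing the constant 32 only rescales μ.

### 2.1 Weaker and Stronger Relaxations

Let LP be the minimum of val(μ) over μ ≥ 0 subject only to the *cycle inequalities*

$$\min\{1,|y(C)|/s\}\le32\,\ell_s(C)\quad\text{for all closed walks }C\text{ and all real }s>0.\tag{2}$$

In the other direction, we may require that every small group of contestants have a true distribution over scores. Call μ *B-local* if, for each set S of at most B contestants, there is a random $x\in\mathbb Z^S$ such that

$$\Pr[|r_e(x)|\ge t]\le\sum_{t'\in T,\ t'\ge t}\mu_{e,t'}$$

for all t ∈ T and all judgments e inside S. Let SDP_B be the value of Definition 2 with this requirement added.

**Proposition 1.** *LP ≤ SDP ≤ SDP_B ≤ OPT.*

## 3 The Integrality Gap of the Relaxation

We first state the upper bound. Let $c_p=1/(p(1-p))$. All O(·) and Ω(·) below hide absolute constants.

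**Theorem 1.** *Fix 0 < p < 1. There is a randomized algorithm, running in expected polynomial time, whose output has expected ℓ_p-loss $O(c_p(\log n)^{\gamma})\cdot\mathrm{SDP}$.*

The algorithm fits the margins modulo each s ∈ T separately, and then merges the fits. Define

$$\mathrm{cost}_s(x)=\sum_e w_e\,\mathrm{dist}(r_e(x)/s,\mathbb Z),\qquad \mathrm{vol}_s=\sum_e w_e\,\ell_s(e).$$

Merging loses only a constant factor, however many scales there are.

**Lemma 2.** *Given score vectors x^s for s ∈ T, with x¹ = 0, we can sample in polynomial time a vector x whose expected ℓ_p-loss is at most*

$$3\sum_{s\in T,\ s<Q}s^p\,\mathrm{cost}_s(x^s)+3Q^{p-1}\sum_e w_e|r_e(x^Q)|.$$

We have two ways to handle one scale. Both apply to all p, and each is the better one on its side of 1/2.

### 3.1 Rounding When p ≤ 1/2

Let ε ≤ 1/64 be a small absolute constant, fixed in the proof of Lemma 7. Call (μ, z) *nearly feasible* if (1) holds up to an additive ε for all walks with at most n edges. Such a solution, of value at most SDP, can be computed efficiently.

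**Lemma 3.** *Given a nearly feasible solution and s ∈ T, we can sample in expected polynomial time a vector x with $\mathbb E\,\mathrm{cost}_s(x)=O(\sqrt{\log n})\,\mathrm{vol}_s$.*

### 3.2 Rounding When p ≥ 1/2

The second method pays a factor log n, but pays it against the volume at a coarser scale.

**Lemma 4.** *Let L = log n. Given μ satisfying (2) and s ∈ T, we can sample in polynomial time a vector x with $\mathbb E\,\mathrm{cost}_s(x)=O(L)\,\mathrm{vol}_{Ls}$.*

For fixed p, this determines the gap of the linear relaxation up to a constant factor.

**Proposition 2.** *Every instance has $\mathrm{OPT}=O(c_p(\log n)^{1-p})\cdot\mathrm{LP}$. For infinitely many n, there is an instance with $\mathrm{OPT}=\Omega((\log n)^{1-p})\cdot\mathrm{LP}>0$.*

### 3.3 A Matching Lower Bound for All p < 1

Our main construction shows that no other rounding of the relaxation achieves a better exponent.

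**Theorem 2.** *For infinitely many n, there is an instance with n contestants, unit weights, margins in {0,1} and n·polylog(n) judgments such that, for all 0 < p < 1 and all B ≥ 2,*

$$\frac{\mathrm{OPT}}{\mathrm{SDP}_B}=\Omega\!\left(\frac{(\log n)^{\gamma(p)}}{(\log\log n)^2\,(\log\log n+\log B)}\right).$$

The instance is a product of graphs, one for each period t. The next lemma supplies them.

**Lemma 5.** *Let D be a sufficiently large power of two, let t ∈ {2, 4, …, D}, and put $k_t=\lceil8\sqrt{D/t}\,\rceil$. There is a multigraph G_t on a set V_t of $tD^{20D}$ vertices, with $D^5|V_t|$ edges, an automorphism σ_t whose vertex orbits all have size t, and unit vectors $z_v\in\mathbb C^D$. A σ_t-invariant set of at most a 1/D fraction of the edges is called bad, and the other edges are called good. They satisfy:*

1. *$z_{\sigma_t v}=e^{2\pi i/t}z_v$ for every v.*
2. *If a walk of j good edges joins u to v, then $\|z_u-z_v\|^2=O(j\log D/D)$.*
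3. *No walk of at most D good edges joins two distinct vertices of one orbit.*
4. *For every F: V_t → {0,1}, with a uniformly random vertex on the left and a uniformly random edge on the right,*
$$\Pr_v[F(v)\ne F(\sigma_tv)]\le k_t\Pr_{uv}[F(u)\ne F(v)]+1/D.$$

The lemma explains the threshold. By property 4, weight k_t on the edges of G_t is enough to make every true solution expensive. By property 2, the relaxation needs errors of size t on these edges only at a rate of about 1/D. Up to logarithmic factors, it therefore pays

$$D^{-1/2}\sum_{t=2,4,\dots,D}t^{\,p-1/2}.$$

The smallest period dominates this sum when p < 1/2, and the largest dominates when p > 1/2.

**Corollary 1.** *Fix 0 < p < 1. The largest ratio OPT/SDP over instances with at most n contestants is $O(c_p(\log n)^\gamma)$ and $\Omega((\log n)^\gamma/(\log\log n)^3)$. The same holds for SDP_B when B ≤ (log n)^A for a fixed A, with the second constant depending on A.*

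## Broader Impact

Losses with p < 1 can keep a few faulty results from distorting a leaderboard, and our algorithm optimizes them with a worst-case guarantee. The guarantee concerns total loss. It says nothing about the accuracy of any one contestant's score.

## A Omitted Proofs

A standard complex Gaussian in $\mathbb C^d$ has density $\pi^{-d}e^{-\|g\|^2}$. We use three standard facts.

- **Difference constraints.** Let b_e ≥ 0. If $|y(C)|\le\sum_{e\in C}b_e$ for every simple cycle C, then a shortest-path computation finds x with |r_e(x)| ≤ b_e for all e.
- **Random partitions [6, 7].** Given an N-point pseudometric d and δ > 0, we can efficiently sample a partition into clusters of diameter at most δ that separates each pair u, v with probability O(log N)·d(u,v)/δ.
- **Gaussian Poincaré inequality.** An R-Lipschitz real function of a standard complex Gaussian has variance at most R².

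The convex programs below can be solved to exponentially small additive error, which we ignore. This is harmless: the case OPT = 0 is easily recognized and solved, and otherwise OPT ≥ min_e w_e by Lemma 1.

### A.1 The Relaxation

*Proof of Lemma 1.* Start from any x, and call e tight if r_e(x) = 0. Suppose some judgment leaves a connected component W of the tight edges. Add a common number u to all scores in W. The loss is concave in u between consecutive values at which a leaving judgment becomes tight, and it grows beyond the extreme such values. So we can merge W with another component without increasing the loss.

Repeat until the tight edges contain a spanning forest of the instance. Translate each component so that one of its scores is zero. Now x is integral, and each nonzero residual equals ±y(C) for a simple cycle C. Only finitely many vectors arise in this way, so one of them is optimal. □

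**Lemma 6.** *A nearly feasible solution of value at most SDP can be computed in polynomial time. Every nearly feasible solution satisfies (2). It also satisfies, for each s ∈ T and each walk P from a to b,*

$$\ell_s(P)\le\varepsilon\ \Longrightarrow\ \|z^s_a-\omega_s(P)z^s_b\|\le32\sqrt\varepsilon.\tag{3}$$

*Proof.* Let q = ⌈8πn/ε⌉, and round each y_e/s to the nearest multiple of 1/q. On walks with at most n edges, this changes the left side of (1) by at most 2πn/q ≤ ε/4. Impose the rounded constraints on these walks, with additive slack ε/2. Every feasible solution satisfies them, and every solution satisfying them is nearly feasible.

The constraints are linear in μ and the Gram matrices. A violated one can be found by shortest paths on V × ℤ_q × {0, …, n}. Since |T| = O(log Q), the ellipsoid method runs in polynomial time.

For (2), first let C be a simple cycle with h = |y(C)| ≥ 1. Choose s′ ∈ T with 2h ≤ s′ < 4h. Then $|1-\omega_{s'}(C)|^2\ge2$, so $32\ell_{s'}(C)\ge1$. As functions of s, the length ℓ_s is nonincreasing and sℓ_s is nondecreasing. Hence

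$$32\ell_s(C)\ge\min\{1,s'/s\}\ge\min\{1,h/s\}.$$

Subadditivity extends this to all closed walks.

For (3), decompose P into a simple path P′ and closed walks. Since 32ε < 1, inequality (2) gives |y(P) − y(P′)| ≤ 32εs. The distance in (3) is therefore at most $\sqrt{33\varepsilon}+64\pi\varepsilon\le32\sqrt\varepsilon$. □

*Proof of Proposition 1.* Lemma 6 gives LP ≤ SDP, and SDP ≤ SDP_B holds by definition.

Take x from Lemma 1. Set $\mu_{e,t}=1$ if t ≤ |r_e(x)| < 2t, and $\mu_{e,t}=0$ otherwise. Set $z_a^s=e^{2\pi ix_a/s}$. Then μ is B-local and val(μ) ≤ OPT. Since $|1-e^{i\varphi}|^2\le\min\{4,2|\varphi|\}$, the left side of (1) is at most

$$\min\Big\{4,\ \frac{4\pi}{s}\sum_{e\in P}|r_e(x)|\Big\}\le8\pi\,\ell_s(P)\le32\,\ell_s(P).\qquad\square$$

### A.2 The Upper Bound

*Proof of Lemma 2.* For each s ∈ T with s < Q, choose U_s uniformly in [0,s). Set

$$\psi_s(v)=(x^{2s}_v-x^s_v+U_s)\bmod s\ \in[0,s),\qquad x=x^Q-\sum_{s<Q}\psi_s.$$

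Fix e = (a, b, y_e). For s < Q, let η_s be the representative of $r_e(x^s)$ modulo s in [−s/2, s/2). Let $\eta_Q=r_e(x^Q)$. We have η_1 = 0, because y_e is an integer.

Put $d_s=\eta_{2s}-\eta_s$. Then ψ_s(a) ≡ ψ_s(b) + d_s (mod s), so

$$J_s:=d_s-\psi_s(a)+\psi_s(b)=s\left\lfloor\frac{\psi_s(b)+d_s}{s}\right\rfloor.$$

The d_s telescope to η_Q, which gives $r_e(x)=\sum_{s<Q}J_s$.

Since ψ_s(b) is uniform in [0,s), the variable J_s has mean d_s and does not take both signs. Hence E|J_s| = |d_s|. Also $|J_s|^p\le s^{p-1}|J_s|$, because J_s ∈ sℤ. By subadditivity of |·|^p,

$$\mathbb E|r_e(x)|^p\le\sum_{s<Q}s^{p-1}(|\eta_s|+|\eta_{2s}|)\le3\sum_{s\in T}s^{p-1}|\eta_s|.$$

Multiply by w_e and sum over e. □

For Lemma 3, fix s and drop it from the notation for z, ω and ℓ. For e = (a, b, y_e), write $\omega_e=e^{2\pi iy_e/s}$. Let g be a standard complex Gaussian, and put $X_a=\langle z_a,g\rangle$, linear in z_a. We first show that X is close to a Lipschitz function.

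**Lemma 7.** *For a nearly feasible solution, there is a function F: V → ℂ, depending on g, such that E|F(a) − X_a| ≤ 1/20 for all a, and always*

$$|F(a)-\omega_eF(b)|\le C_0\sqrt{\log n}\;\ell(e)\quad\text{for all }e=(a,b,y_e).\tag{4}$$

*Here C_0 is an absolute constant.*

*Proof.* Let $K=\lceil\sqrt{\log n}\,\rceil$, Δ = ε/K and R = 32√ε. For 0 ≤ k ≤ K and |α| = 1, define

$$\Phi_k(a,\alpha)=\sup\ \mathrm{Re}\big(\alpha(\omega(P)X_c-X_a)\big).$$

The supremum is over all c and all walks P from a to c with ℓ(P) ≤ kΔ, including the empty walk. Since αg is distributed as g, the mean m_k(a) ≥ 0 of this variable does not depend on α.

By (3), each vector ω(P)z_c − z_a in the supremum has norm at most R. So Φ_k(a,α) is R-Lipschitz in g. Define

$$d_k(a)=\mathbb E_\alpha|\Phi_k(a,\alpha)-m_k(a)|,$$

with α uniform on the unit circle. The Poincaré inequality gives $\mathbb E_g\,d_k(a)\le R$.

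The same vectors lie in the n subspaces span(z_a, z_c), each of dimension at most two. The largest norm of a projection of g onto one of these has expectation O(√log n). Hence $m_K(a)=O(R\sqrt{\log n})$.

Now let P be a walk from a to b with ℓ(P) ≤ Δ, and put W = ω(P)X_b − X_a. Prefixing P to walks from b gives, for k < K,

$$\Phi_{k+1}(a,\alpha)\ge\Phi_k(b,\alpha\omega(P))+\mathrm{Re}(\alpha W).$$

Averaging over the half circle on which Re(αW) ≥ 0 yields

$$\tfrac2\pi|W|\le m_{k+1}(a)-m_k(b)+2d_{k+1}(a)+2d_k(b).$$

Add the same inequality for the reversed walk, and average over k = 0, …, K−1. The means telescope, and we obtain |W| ≤ h_0(a) + h_0(b), where

$$h_0(a)=\frac1K\Big(m_K(a)+2\sum_{k<K}\big(d_k(a)+d_{k+1}(a)\big)\Big),\qquad \mathbb E\,h_0(a)=O(R).$$

Put $h(a)=h_0(a)+(|X_a|-3)_+$. The second term has mean $\int_3^\infty e^{-u^2}du<10^{-4}$. We fix ε small enough that E h(a) ≤ 1/40. Every walk P from a to b now satisfies

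$$|X_a-\omega(P)X_b|\le h(a)+h(b)+6\ell(P)/\Delta.\tag{5}$$

We have just shown this when ℓ(P) ≤ Δ. For longer walks, bound the left side by |X_a| + |X_b|.

Finally, we apply McShane's extension formula in every direction. Define

$$H_a(\alpha)=\sup_{b,\ P:a\to b}\Big(\mathrm{Re}(\bar\alpha\,\omega(P)X_b)-h(b)-6\ell(P)/\Delta\Big),\qquad F(a)=2\,\mathbb E_\alpha[\alpha H_a(\alpha)].$$

The empty walk and (5) show that $|H_a(\alpha)-\mathrm{Re}(\bar\alpha X_a)|\le h(a)$. Since $2\mathbb E_\alpha[\alpha\,\mathrm{Re}(\bar\alpha X_a)]=X_a$, we get |F(a) − X_a| ≤ 2h(a).

Prefixing e = (a, b, y_e) or its reverse to walks gives $|H_a(\omega_e\alpha)-H_b(\alpha)|\le6\ell(e)/\Delta$. Hence $|F(a)-\omega_eF(b)|\le12\ell(e)/\Delta$, which is (4). □

*Proof of Lemma 3.* We assign scores in rounds. Let U be the set of unassigned contestants. Let vol(U) be the sum of w_eℓ(e) over judgments inside U, and let deg(a) be the part of that sum incident to a.

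In each round, sample a fresh g. Compute the F that minimizes $\sum_{a\in U}\deg(a)|F(a)-X_a|$ subject to (4); this is a convex program. Choose τ uniformly in (0, 1/4). Give every a ∈ U with |F(a)| ≥ τ a score satisfying $e^{2\pi ix_a/s}=F(a)/|F(a)|$.

Charge each judgment in the first round that assigns one of its ends. Consider e = (a, b, y_e) inside U, say with |F(a)| ≥ |F(b)|, and put $f=|F(a)-\omega_eF(b)|$.

- Exactly one end is assigned with probability at most 4f. The eventual value of dist(r_e/s, ℤ) is at most 1/2.
- Both ends are assigned with probability at most 4|F(b)|. The unit numbers F(a)/|F(a)| and ω_eF(b)/|F(b)| are then within f/|F(b)| of each other. So dist(r_e/s, ℤ) ≤ f/(4|F(b)|).

The expected charge to e is at most 3w_e f. By (4), the round costs O(√log n)·vol(U) in expectation.

A contestant that stays unassigned has |X_a| < 1/2 or |F(a) − X_a| > 1/4. The first event has probability $1-e^{-1/4}<1/4$. By Lemma 7 and Markov's inequality, the second holds for at most 1/5 of the total degree in expectation. So the expected value of vol(U) at least halves in each round, and the total expected charge is $O(\sqrt{\log n})\,\mathrm{vol}_s$.

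We reach vol(U) = 0 after an expected polynomial number of rounds. At that point (2) gives y(C) = 0 for every cycle inside U, so we can fit the remaining judgments exactly. □

*Proof of Lemma 4.* We may treat each connected component separately. Let S = Ls and δ = 1/200. Sample a partition of diameter at most δ in the shortest-path pseudometric of ℓ_S. Keep a judgment e if its ends share a cluster and ℓ_S(e) ≤ δ. Then e is discarded with probability O(L)ℓ_S(e).

We claim that every closed walk C of kept judgments has |y(C)| ≤ 256Sℓ_S(C). If ℓ_S(C) ≤ δ, this follows from (2).

Otherwise, cut C greedily into at most 2ℓ_S(C)/δ segments, each of length at most 2δ. Join the cut points to one fixed vertex of the cluster by shortest paths. This gives closed walks of length at most 4δ whose margins sum to y(C). Since 32·4δ < 1, inequality (2) bounds each of these margins by 128δS in absolute value. The claim follows.

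By difference constraints, we find x with |r_e(x)| ≤ 256Sℓ_S(e) on all kept judgments. A kept judgment thus contributes at most 256Lw_eℓ_S(e) to cost_s(x). A discarded one contributes at most w_e/2. □

*Proof of Theorem 1.* For every u > 0, summing two geometric series gives $\sum_{s\in T}s^p\min\{1,u/s\}=O(c_pu^p)$. Taking u = t/λ, we obtain for every λ ≥ 1

$$\sum_{s\in T}s^p\,\mathrm{vol}_{\lambda s}=O(c_p\lambda^{-p})\,\mathrm{val}(\mu).\tag{6}$$

Compute a nearly feasible solution by Lemma 6. Every simple cycle has |y(C)| ≤ Q. So (2) and difference constraints give a vector x^Q with $|r_e(x^Q)|\le32Q\ell_Q(e)$ for all e. Its term in Lemma 2 is at most $96Q^p\mathrm{vol}_Q=O(c_p)\mathrm{val}(\mu)$.

Set x¹ = 0. If p ≤ 1/2, obtain the other x^s from Lemma 3. By Lemma 2 and (6) with λ = 1, the expected loss is $O(c_p\sqrt{\log n})\,\mathrm{val}(\mu)$.

If p > 1/2, obtain them from Lemma 4. By (6) with λ = L, the expected loss is $O(c_pL^{1-p})\,\mathrm{val}(\mu)$. □

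*Proof of Proposition 2.* The argument just given with Lemma 4 uses only (2), and it applies to every p. This proves the upper bound.

For the lower bound, take a cubic graph of girth Θ(log n) [10], with m = 3n/2 edges. Give it unit weights and independent uniform margins in {0,1}. For fixed parities of the scores, at most m/20 residuals are odd with probability at most $2^{-0.7m}<2^{-n}$. By a union bound and Lemma 1, some choice of margins has OPT ≥ m/20.

Let t be the largest power of two not exceeding the girth. Since Y ≥ OPT ≥ m/20, we have t ∈ T for large n. Set $\mu_{e,t}=1/t$ for all e, and set all other variables to zero. A simple cycle C with j ≥ t edges has

$$\ell_s(C)=\min\{j/t,\ j/s\}\ge\min\{1,|y(C)|/s\}.$$

So (2) holds, and $\mathrm{LP}\le mt^{p-1}$. □

### A.3 The Lower Bound

*Proof of Lemma 5.* Write k = k_t and $\zeta=e^{2\pi i/t}$.

**A rotation as k small Gaussian steps.** Set

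$$\alpha=\frac{2\pi}{tk},\qquad\beta=(t-1)\alpha,\qquad\lambda=\frac{\sin\alpha}{\sin\alpha+\sin\beta},\qquad\rho=(1-\lambda)e^{i\alpha}+\lambda e^{-i\beta}.$$

The choice of λ makes ρ real. We have 0 < α ≤ β ≤ 2π/k ≤ π/4, as well as λ ≤ 2α/β and tk ≤ 9D. Therefore

$$D^{-3}\le1-\cos\alpha\le1-\rho\le\frac{\alpha^2+\lambda\beta^2}{2}\le\frac32\alpha\beta\le\frac{6\pi^2}{tk^2}\le\frac1D.\tag{7}$$

Let ν be the law of the pair (ξ, ξ′) with $\xi'=\rho\xi+\sqrt{1-\rho^2}\,g$, where ξ and g are independent standard Gaussians in $\mathbb C^D$. This law is unchanged by swapping the two points, and by multiplying both by ζ.

For independent standard Gaussians g and g′, put

$$\chi_j=\sqrt{1-\lambda}\,e^{ij\alpha}g+\sqrt\lambda\,e^{-ij\beta}g'\qquad(0\le j\le k).$$

Each χ_j is standard, and each pair $(\chi_j,\chi_{j+1})$ has law ν. Moreover χ_k = ζχ_0, since $e^{ik\alpha}=e^{-ik\beta}=\zeta$. So every measurable $F:\mathbb C^D\to\{0,1\}$ satisfies

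$$\Pr[F(\xi)\ne F(\zeta\xi)]\le k\Pr_\nu[F(\xi)\ne F(\xi')].\tag{8}$$

**Vertices.** Let $N=D^{20D}$ and $A=\{\xi:D/2\le\|\xi\|^2\le2D\}$. By the Chernoff bound, the complement of A has Gaussian measure at most $2e^{-D/10}$. At most $D^{6D}$ cubes of a grid of side $D^{-2}$ meet A, and each has diameter at most 1/D.

Consider the sector in which the first coordinate is nonzero and has argument in [0, 2π/t). We divide it into N *cells*, each of measure 1/(tN). From each cube's intersection with A and the sector, cut as many whole cells as possible, and call these *regular*. Divide what remains arbitrarily. The fraction of irregular cells is at most $D^{6D}/N+2e^{-D/10}$.

Multiplying by the powers of ζ gives tN cells that partition $\mathbb C^D$ up to a null set. Rotations of regular cells are also called regular. The cells form V_t, and σ_t is multiplication by ζ. Choose a point c_v in each cell v so that $c_{\sigma_tv}=\zeta c_v$, and put z_v = c_v/‖c_v‖. Property 1 holds.

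**Edges.** Draw $M=D^5N$ independent samples (ξ, ξ′) from ν. Each sample gives t edges, joining the cells of $\zeta^j\xi$ and $\zeta^j\xi'$ for j ∈ ℤ_t. It also gives one edge of a quotient multigraph on the N orbits.

A sample is *regular* if both of its points lie in regular cells. A sample and its t edges are *bad* if the sample is irregular, or if it lies on a quotient cycle of at most D regular samples. Loops and parallel pairs count as cycles. We show that the remaining claims hold with probability 1 − o(1) as D grows.

**Property 4.** Fix F: V_t → {0,1}, and view it as a function on $\mathbb C^D$. The fraction of edges it cuts is an average of M independent variables in [0,1], each with mean $\Pr_\nu[F(\xi)\ne F(\xi')]$. By Hoeffding's inequality, it falls more than $D^{-2}$ below this mean with probability at most $e^{-2DN}$.

There are at most $2^{DN}$ choices of F. A union bound, inequality (8) and k ≤ D now give property 4.

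**Few edges are bad.** By (7), the conditional density of ξ′ given ξ is at most $\pi^{-D}D^{3D}$. On A, the standard density is at least $\pi^{-D}e^{-2D}$. So, given ξ, the point ξ′ lands in a prescribed regular orbit with probability at most $D^{4D}/N$.

Fix a sequence of j ≤ D distinct samples, each with an orientation. Each sample after the first starts in the orbit where its predecessor ends with conditional probability 1/N. So the sequence forms a regular quotient cycle with probability at most $N^{-j}D^{4D}$. The expected number of such cycles of length j is at most

$$(2M/N)^jD^{4D}\le D^{10D}.$$

The expected number of samples on these cycles, over all j ≤ D, is thus at most $D^{10D+2}$. Including the irregular samples, the expected fraction of bad samples is o(1/D). Markov's inequality gives the required bound.

**Property 3.** Consider a shortest walk of good edges between two cells, and suppose it has j ≤ D edges. It does not backtrack. A cell meets at most one edge of any good sample, so the projection of the walk to the quotient does not backtrack either.

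Good samples form no cycle of length at most D, so the projection is a simple path. This proves property 3. It also shows that the walk uses j distinct samples.

**Property 2.** Fix j ≤ D distinct samples in order, together with an orientation and a power of ζ for each. There are at most $(2tM)^j$ choices. The resulting pairs $(\eta_l,\eta'_l)$ are independent with law ν. Write

$$\eta'_l=\rho\eta_l+\sqrt{1-\rho^2}\,g_l,$$

so that all the η_l and g_l are independent standard Gaussians. Put Λ = 60D ln D. Call the choice *exceptional* if both of the following hold:

- $\eta_{l+1}$ lies in the cell of $\eta'_l$ for every l < j;
- $\|\sum_lg_l\|^2>j\Lambda$.

Conditionally on all the g_l, the first event has probability exactly $(tN)^{-(j-1)}$. The second has probability at most $2^De^{-\Lambda/2}$, because $\mathbb E\,e^{\|g\|^2/2}=2^D$. So the expected number of exceptional choices is at most

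$$\sum_{j\le D}tN(2D^5)^j\,2^DD^{-30D}=o(1).$$

Assume there are none. Consider a shortest walk of good edges from u to v, with 1 ≤ j ≤ D edges. Its samples are distinct, and its cells lie in A and have diameter at most 1/D. By (7),

$$\|c_u-c_v\|\le\frac{j+1}{D}+\frac jD\sqrt{2D}+\sqrt{\frac2D}\sqrt{j\Lambda}=O(\sqrt{j\log D}).$$

Both points have norm at least $\sqrt{D/2}$, so

$$\|z_u-z_v\|^2\le2\|c_u-c_v\|^2/D=O(j\log D/D).$$

For j > D, property 2 is trivial. □

*Proof of Theorem 2.* Let D be a large power of two, and let t range over {2, 4, …, D}.

**The instance.** The contestants are the tuples $v=(v_t)_t\in V=\prod_tV_t$. Thus log n = Θ(D log² D). Let σ act as σ_t in every coordinate t. There are two kinds of judgments.

- For every v there is an *advance* (σv, v, 1), of weight 1/n.
- For every t, every edge of G_t, and every setting of the other coordinates, there is a *tie of type t*. It is a judgment (u, v, 0), of weight $k_t/(D^5n)$, between the two tuples so obtained.

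The advances have total weight 1, and the ties of type t have total weight k_t. Multiplying the weights by D⁵n makes them integers of size at most D⁵. Replacing each judgment by that many copies gives unit weights and n·polylog(n) judgments, and scales both bounds below by the same factor. Loops have margin zero and may be discarded.

**Every score vector is expensive.** By Lemma 1, it suffices to consider integral x. Let F = x mod 2. An odd residual has loss at least 1, so the total loss is at least

$$\Pr_v[F(\sigma v)=F(v)]+\sum_tk_t\Pr_{uv\text{ of type }t}[F(u)\ne F(v)].$$

Pass from v to σv one coordinate at a time. Each intermediate tuple is uniformly distributed. Applying property 4 with the other coordinates fixed gives

$$\Pr_v[F(\sigma v)\ne F(v)]\le\sum_t\Big(k_t\Pr_{uv\text{ of type }t}[F(u)\ne F(v)]+\frac1D\Big).$$

Hence OPT ≥ 1 − (log₂ D)/D ≥ 1/2.

**A cheap fractional solution.** Let κ = C₁(log D + log B)/D, for a large absolute constant C₁. Set

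- $\mu_{e,D}=1/D$ for each advance;
- $\mu_{e,t}=\kappa$ for each tie of type t that comes from a good edge;
- $\mu_{e,t}=1$ for each tie of type t that comes from a bad edge.

All other variables are zero. Note that D ∈ T, since Y ≥ n. The value is

$$\mathrm{val}(\mu)\le D^{p-1}+\sum_tk_t\Big(\kappa+\frac1D\Big)t^p=O\Big(D^{p-1}+\kappa\sqrt D\sum_tt^{p-1/2}\Big).$$

The last sum is at most $\log_2D\cdot\max\{1,D^{p-1/2}\}$. Therefore

$$\mathrm{val}(\mu)=O\big(D^{-\gamma}\log D\,(\log D+\log B)\big).\tag{9}$$

**The walk inequalities hold.** For s = 1 and for s > D, give all contestants the same unit vector. When s = 1, the left side of (1) is zero. When s > D, it is at most 4π|y(P)|/s. The walk contains at least |y(P)| advances, each of length 1/s, so (1) holds.

For 2 ≤ s ≤ D, let $z^s_v$ be the vector of v_s in G_s. Let P run from a to b. After each prefix P′ of P, ending at v, record the vertex $\sigma_s^{y(P')}v_s$ of G_s.

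Advances, in either direction, leave this vertex unchanged. So do ties of types other than s. A tie of type s moves it along an edge of G_s, and that edge is good if the tie comes from a good edge. The recorded walk runs from a_s to $\sigma_s^{y(P)}b_s$, whose vector is $\omega_s(P)z^s_b$ by property 1.

If the recorded walk has j edges, all good, then ℓ_s(P) ≥ jκ, and property 2 gives (1). Otherwise ℓ_s(P) ≥ 1, while the left side of (1) is at most 4.

**The solution is B-local.** Fix a set S of at most B contestants. For each t, consider the at most B orbits of G_t that contain the t-th coordinate of a member of S. Define the distance between two orbits as the least number of edges in a good walk joining them, truncated at D. This is a metric, because the good edges are σ_t-invariant.

Sample a partition of these orbits with diameter at most D/3. For C₁ large, it separates the ends of a good edge with probability at most κ.

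In each cluster, choose a root cell o and a uniform offset h ∈ ℤ_t. Every cell c in the orbits of the cluster is within D/3 good edges of some $\sigma_t^jo$. By property 3, j ∈ ℤ_t is unique. Put

$$\theta_t(c)=(j+h)\bmod t\ \in\{0,\dots,t-1\}.$$

Then θ_t(σ_t c) ≡ θ_t(c) + 1 (mod t). Two cells of one cluster that are joined by a good edge receive the same label, again by property 3, since 2D/3 + 1 ≤ D.

For v ∈ S, define

$$x_v=\theta_D(v_D)-\sum_{t=2,4,\dots,D/2}\Big(\big(\theta_{2t}(v_{2t})-\theta_t(v_t)\big)\bmod t\Big).$$

The sum takes the same value at v and σv. So an advance inside S has residual −D with probability 1/D, and residual zero otherwise.

Across a tie of type t, only θ_t can change. This affects at most two terms, one by less than t and the other by less than t/2. The residual is therefore always less than 2t in absolute value. It is nonzero with probability at most $\mu_{e,t}$. Thus μ is B-local.

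**Conclusion.** We have D = Θ(log n/(log log n)²) and γ ≤ 1/2, so $D^\gamma=\Omega((\log n)^\gamma/\log\log n)$. Combining OPT ≥ 1/2 with (9) proves the theorem. □

*Proof of Corollary 1.* The upper bounds follow from Theorem 1 and Proposition 1. For the lower bounds, take the largest power of two D whose instance has at most n contestants. Doubling D changes the logarithm of the number of contestants by a constant factor, so this logarithm is Θ(log n). Now apply Theorem 2, together with SDP ≤ SDP_2. □
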